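# AGGREGATION FOR GAUSSIAN REGRESSION UNDER MANY LOSSES AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunea, Tsybakov and Wegkamp showed that one estimator solves the model selection, convex, linear and subset selection aggregation problems in Gaussian regression. Their result and its later refinements concern a single loss, the empirical squared norm. We construct an aggregate that is also universal with respect to the loss. Given any finite family of seminorms, it satisfies oracle inequalities for all of them simultaneously, in expectation and with exponential deviations, for an arbitrary dictionary. For Hilbertian seminorms the leading constant is one, and the remainder is the usual rate of aggregation plus a term logarithmic in the size of the family. This covers overlapping subpopulations and reweightings of the design. For general seminorms the leading constant is arbitrarily close to two, and one aggregate serves all symmetric norms. Lower bounds show that the logarithmic term and the constant two cannot be improved. They also give the exact asymptotic constant for simultaneous model selection aggregation.

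*Key words and phrases.* Aggregation, defensive forecasting, minimax risk, oracle inequalities, sparsity, subpopulations.

## 1. Introduction

Suppose that we observe

$$Y_i=f(X_i)+W_i,\qquad i=1,\dots,n,\tag{1.1}$$

at fixed points $X_i\in\mathbb R^d$, with independent $N(0,\sigma^2)$ errors. A dictionary of functions $f_1,\dots,f_M$, $M\ge2$, is given. These may be estimators built from another sample. Write $\mathsf f_\lambda=\sum_j\lambda_jf_j$ and $\|g\|_n^2=n^{-1}\sum_ig^2(X_i)$. Aggregation, in the sense of [17, 21], asks for an estimator $\tilde f$ such that

$$\mathbb E_f\|\tilde f-f\|_n^2\le\inf_{\lambda\in H^M}\|\mathsf f_\lambda-f\|_n^2+\Delta_{n,M}\qquad\text{for all }f.\tag{1.2}$$

In model selection (MS) aggregation, $H^M$ consists of the coordinate vectors. In convex (C) aggregation it is $\{\lambda:\lambda_j\ge0,\ \sum_j\lambda_j\le1\}$, and in linear (L) aggregation it is $\mathbb R^M$. In subset selection (S) aggregation it consists of the vectors with at most $D$ nonzero entries, $1\le D\le M$. With $L=\max_j\|f_j\|_n$, the benchmark remainders are

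$$\psi_{n,M}=\begin{cases}\sigma^2\log(eM)/n&\text{(MS)},\\ \sigma^2D\log(eM/D)/n&\text{(S)},\\ \sigma^2M/n&\text{(L)},\\ \displaystyle\frac{\sigma^2M}{n}\wedge\min_{1\le m\le M}\Big\{\frac{L^2}m+\frac{\sigma^2m}n\log\frac{eM}m\Big\}&\text{(C)}.\end{cases}\tag{1.3}$$

For fixed $\sigma,L$ and $\log M\le n$, the last line has order $M/n$ when $M\le\sqrt n$, and $\{\log(1+M/\sqrt n)/n\}^{1/2}$ otherwise. Minimax lower bounds for these rates are given in [5, 19, 21].

The main theorem of Bunea, Tsybakov and Wegkamp [5, Theorem 3.1] shows that a BIC-type estimator attains all four rates, with a factor $1+a$ in front of the infimum. Rigollet and Tsybakov [19], building on Leung and Barron [16], removed this factor and took the rank of the dictionary into account. Dai, Rigollet, Xia and Zhang [11] obtained sharp inequalities with high probability. See [1, 18] for further progress on affine estimators.

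All these guarantees refer to the single norm $\|\cdot\|_n$. A fitted function, however, is often used on part of the design, or under a different weighting of it, or in a different norm. The best element of $H^M$ then changes, and (1.2) gives little protection. For example, let $f_1\equiv1$ and $f_2\equiv-1$, and let $f$ equal $1$ on half of the design and $-1$ on the other half. On each half some $f_j$ is exact, yet every $\mathsf f_\lambda$ has mean squared error at least $1$ on one of them. Disjoint subpopulations can be treated separately. For overlapping ones, or for several norms on the same points, separate aggregates give conflicting answers.

We show that a single aggregate suffices. Let $\|\cdot\|_{(k)}$ be finitely many seminorms, with weights $\pi_k$ of total mass at most one. Each has an effective sample size $n_k$, which for a subpopulation is its cardinality. Our aggregate satisfies

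$$\mathbb E_f\|\tilde f-f\|_{(k)}^2\le\inf_{\lambda\in H^M}\|\mathsf f_\lambda-f\|_{(k)}^2+C\Big\{\psi_{n_k,M}+\frac{\sigma^2\log(1/\pi_k)}{n_k}\Big\}\tag{1.4}$$

for every Hilbertian seminorm in the family and all four sets $H^M$. No relation among the seminorms is assumed. If $\|\cdot\|_n$ is given weight $1/2$, our bound implies the inequality of [5, Theorem 3.1] for every $a>0$. The guarantees for the other losses therefore come in addition to the original one. The same aggregate satisfies inequalities with leading constant $2+a$ for the non-Hilbertian members of the family. To our knowledge, simultaneous bounds for arbitrary seminorms are new even for (MS) aggregation.

Several earlier lines of work are related. Goldenshluger [14] treats (MS) aggregation in $L_q$ by a selection rule that depends on $q$. The optimal factor two for total variation in density estimation is established in [3, 8]. Wavelet shrinkage is nearly minimax for many losses at once [12], for a special dictionary. Omniprediction [15] and multi-group learning [20] pursue similar aims for prediction from i.i.d. data. For subpopulation losses one can also pass through the observations one at a time with the specialist algorithms of [13]. This gives fast rates for finite lists and bounded responses, and rates with additional logarithms for linear classes [9]. It relies on the loss being a sum over design points.

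Our method owes most to defensive forecasting [22], and in particular to Chernov and Vovk [10], who let each expert evaluate the learner with its own loss. We apply this idea to artificial Gaussian replicates of the entire response vector, which removes the need for an additive loss. Gaussian sample cloning appears in [17], and averaging of sequential estimates in [7]. The second-order weight update is in the style of [23], and one of our pilots is the minimum distance estimator of [24].

Section 2 defines the aggregate. Section 3 treats Hilbertian losses, Section 4 general seminorms, and Section 5 lower bounds. The appendices contain the proofs.

## 2. Notation and assumptions

We identify a function with its vector of values at the design points. The Euclidean norm and scalar product of $\mathbb R^n$ are $|\cdot|$ and $\langle\cdot,\cdot\rangle$.

**ASSUMPTION (A1).** The errors are independent $N(0,\sigma^2)$, with $\sigma>0$ known.

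**ASSUMPTION (A2).** We are given a finite family of nonzero seminorms $\|\cdot\|_{(k)}$, $k\in\mathcal K$, on $\mathbb R^n$, and weights $\pi_k>0$ with $\sum_k\pi_k\le1$.

No bound on $f$ or on the dictionary is required. Put

$$B_k=\{v:\langle v,g\rangle\le\|g\|_{(k)}\text{ for all }g\},\qquad \kappa_k=\max_{v\in B_k}|v|=\max_{|g|=1}\|g\|_{(k)},\qquad n_k=\kappa_k^{-2}.$$

We call $k$ *Hilbertian* if $\|g\|_{(k)}^2=\langle g,A_kg\rangle$ for a positive semidefinite matrix $A_k$. The basic example is the loss on a subpopulation $G\subseteq\{1,\dots,n\}$,

$$\|g\|_G^2=\frac1{|G|}\sum_{i\in G}g^2(X_i),$$

for which $n_k=|G|$.

For $J\subseteq\{1,\dots,M\}$, let $V_J$ be the span of $\{f_j:j\in J\}$ and let $d_J=\dim V_J$. Let $r$ be the rank of the whole dictionary. Set $\nu_J=1/3$ if $|J|\in\{0,M\}$, and

$$\nu_J=\tfrac13e^{-m}(eM/m)^{-m}\qquad\text{if }0<|J|=m<M.$$

Since $\binom Mm\le(eM/m)^m$, we have $\sum_J\nu_J\le1$. Let $M(\lambda)$ be the number of nonzero entries of $\lambda$, and define

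$$p(\lambda)=r\wedge\Big\{M(\lambda)\log\frac{eM}{M(\lambda)\vee1}\Big\},\qquad \ell_k(\lambda)=3p(\lambda)+\log\frac{12}{\pi_k},\qquad \ell_{k,J}=d_J+\log\frac4{\pi_k\nu_J}.$$

Taking for $J$ either the support of $\lambda$ or $\{1,\dots,M\}$ shows that

$$\text{for each }\lambda\text{ there is }J\text{ with }\mathsf f_\lambda\in V_J\text{ and }\ell_{k,J}\le\ell_k(\lambda)\text{ for all }k.\tag{2.1}$$

The aggregate has one parameter $\alpha\in(0,1/2]$. Write

$$\tau^2=\frac{\sigma^2}\alpha,\qquad s^2=\frac{\sigma^2}{1-\alpha},\qquad \delta=\frac1{2n\tau^2},\qquad \varepsilon_{k,J}=\tau\kappa_k\sqrt{\ell_{k,J}}.$$

Let $\xi_0,\xi_1,\dots$ be independent $N(0,I_n)$ vectors, independent of the data. They are integrated out in the last step.

*Step 1: pilots.* Form

$$Y'=Y+\sigma\sqrt{(1-\alpha)/\alpha}\;\xi_0,\qquad Y''=Y-\sigma\sqrt{\alpha/(1-\alpha)}\;\xi_0.$$

These vectors are independent, with laws $N(f,\tau^2I_n)$ and $N(f,s^2I_n)$.

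For each $(k,J)$, apply Lemma B.1 to $\|\cdot\|_{(k)}$, $V_J$ and $\varepsilon_{k,J}$. It provides a finite norming set $\mathcal N_{k,J}\subset B_k$, an $\varepsilon_{k,J}$-net $(u_{k,J,j})_{j\ge1}$ of $V_J$, and a smooth convex approximation $\Phi_k$ of the seminorm. These objects are nonrandom.

Let $\check g_{k,J}$ minimize $\max_{v\in\mathcal N_{k,J}}|\langle v,Y'-g\rangle|$ over $g\in V_J$. For Hilbertian $k$, also let $\hat g_{k,J}$ minimize $\|Y'-g\|_{(k)}$ over $g\in V_J$. In both cases choose the minimizer of least Euclidean norm. Then $\hat g_{k,J}=\Pi_{k,J}Y'$ for a linear map $\Pi_{k,J}$.

*Step 2: test functions.* We use a countable family of convex functions $F_\theta$ with weights $q_\theta$. For Hilbertian $k$, every $J$ and $\beta\in\{1,1/2\}$, it contains

$$F_\theta(h)=\frac{\beta}{2s^2\kappa_k^2}\|h-\hat g_{k,J}\|_{(k)}^2,\qquad q_\theta=\frac{\pi_k\nu_J}3.\tag{2.2}$$

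For all $k,J,j$, it contains

$$F_\theta(h)=\frac{\ell_{k,J}}{\varepsilon_{k,J}}\,\Phi_k(h-\check g_{k,J}-u_{k,J,j}),\qquad q_\theta=\frac{\pi_k\nu_J}{6j^2}.\tag{2.3}$$

The weights sum to at most one. There are finitely many functions (2.2), and the gradients of the functions (2.3) are uniformly bounded. Hence

$$\Gamma_0=\sup_\theta|\nabla F_\theta(Y')|,\qquad \Gamma=\sup_\theta\ \sup_{|h-Y'|\le\Gamma_0/\delta}|\nabla F_\theta(h)|$$

are finite. Let $N=1\vee\lceil\Gamma^2/\delta\rceil$, which is a function of $Y'$.

*Step 3: sequential weighting.* For $t=1,\dots,N$, put $Z_t=Y''+s\sqrt N(\xi_t-\bar\xi)$, where $\bar\xi$ is the mean of $\xi_1,\dots,\xi_N$. A covariance computation shows that, given $Y'$, the $Z_t$ are independent $N(f,Ns^2I_n)$ vectors.

Start from $w_{\theta,0}=q_\theta$, and write $\bar w_{\theta,t}$ for the weights normalized to sum to one. For $t=1,\dots,N$, set

$$h_t=\arg\min_{h\in\mathbb R^n}\Big[\sum_\theta\bar w_{\theta,t-1}\{F_\theta(h)-F_\theta(Y')\}+\frac\delta2|h-Y'|^2\Big],\tag{2.4}$$

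$$\gamma_{\theta,t}=\nabla F_\theta(h_t),\qquad w_{\theta,t}=w_{\theta,t-1}\exp\Big\{\frac{\langle\gamma_{\theta,t},h_t-Z_t\rangle}N-\frac{s^2|\gamma_{\theta,t}|^2}{2N}\Big\}.\tag{2.5}$$

*Step 4: averaging.* Define

$$\bar h=\frac1N\sum_{t=1}^Nh_t,\qquad \tilde f=\mathbb E(\bar h\mid Y).\tag{2.6}$$

The expectation is over the $\xi_t$ only, so $\tilde f$ is a nonrandomized estimator. Appendix A.1 checks that it is well defined. Like the BIC aggregate, it involves all subsets of the dictionary, and we make no claim of computational efficiency.

The construction can be read as follows. Test $\theta$ gains weight when the data indicate that $f$ lies in the direction $-\nabla F_\theta(h_t)$ from $h_t$. The choice (2.4) makes these directions nearly cancel, so the total weight hardly grows. Consequently no test can gain much, whichever loss it represents.

## 3. Sharp aggregation under Hilbertian losses

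Our main result is the following oracle inequality.

**THEOREM 3.1.** *Assume* (A1) *and* (A2), *and let $\tilde f$ be given by* (2.6). *For every $f$, every Hilbertian $k$ and every $J$,*

$$\mathbb E_f\|\tilde f-f\|_{(k)}^2\le\min_{g\in V_J}\|g-f\|_{(k)}^2+\frac{\sigma^2}{n_k}\Big\{\frac{d_J}\alpha+\frac2{1-\alpha}\log\frac4{\pi_k\nu_J}\Big\}.\tag{3.1}$$

*Moreover, for every $f$ there is a random variable $\zeta\ge0$ with $\mathbb E_fe^\zeta\le5$ such that, simultaneously for all Hilbertian $k$ and all $\lambda\in\mathbb R^M$,*

$$\|\tilde f-f\|_{(k)}^2\le\|\mathsf f_\lambda-f\|_{(k)}^2+\frac{12\sigma^2}{\alpha n_k}\{\ell_k(\lambda)+\zeta\}.\tag{3.2}$$

See Appendix A.2 for the proof. We have $\zeta\le x+\log5$ with probability at least $1-e^{-x}$. On this one event (3.2) holds for every loss, so $k$ may be chosen after seeing the data.

**COROLLARY 3.2.** *Let $\alpha=1/2$. Then* (1.4) *holds, with an absolute constant $C$, for every Hilbertian $k$ and each of the problems* (MS), (C), (L) *and* (S). *In the* (C) *rate, $L$ stands for $\max_j\|f_j\|_{(k)}$.*

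A finite family of subpopulations also controls a continuum of weighted losses. For a probability vector $\omega$ on the design, write $\|g\|_\omega^2=\sum_i\omega_ig^2(X_i)$.

**COROLLARY 3.3.** *Let $\mathcal G$ be a collection of $K$ nonempty subsets of $\{1,\dots,n\}$. Let $\alpha=1/2$, and suppose that the family contains each $\|\cdot\|_G$, $G\in\mathcal G$, with weight at least $1/(2K)$. Then*

$$\|\tilde f-f\|_\omega^2\le\|\mathsf f_\lambda-f\|_\omega^2+24\sigma^2\big(\max_i\omega_i\big)\{3p(\lambda)+\log(24K)+\zeta\},$$

*simultaneously for all $\lambda$ and all $\omega$ whose nonempty level sets $\{i:\omega_i>u\}$, $u>0$, belong to $\mathcal G$.*

Both corollaries are proved in Appendix A.3.

As an example, let $\mathcal G$ consist of the traces on the design of all balls, half-spaces and axis-parallel boxes of $\mathbb R^d$. Sauer's lemma gives $K\le3(n+1)^{2d}$. If $d$ is fixed and $M$ is at least a positive power of $n$, the term $\log K$ is absorbed by each of the rates (1.3). One estimator then attains all four rates, with leading constant one, on every such region. Corollary 3.3 also covers every decreasing radial kernel weighting, with any center and bandwidth, and every exponential tilt $\omega_i\propto\exp(b^\top X_i)$.

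**REMARK 1.** Give $\|\cdot\|_n$ weight $1/2$ and take $\alpha=1/2$. Whatever the other seminorms are, (3.1) yields

$$\mathbb E_f\|\tilde f-f\|_n^2\le\inf_\lambda\Big[\|\mathsf f_\lambda-f\|_n^2+\frac{\sigma^2M(\lambda)}n\Big\{6+4\log\frac{eM}{M(\lambda)\vee1}\Big\}\Big]+\frac{13\sigma^2}n.$$

In [5, Theorem 3.1] the infimum is multiplied by $1+a$. The expression in braces there is $5+(6+4/a)\log\{eM/(M(\lambda)\vee1)\}$, and $13$ is replaced by $6(1+a)^2/\{a(e-1)\}>13$. Our bound is therefore smaller for every $a>0$.

**REMARK 2.** Suppose that $W\sim N(0,\Sigma)$ with $\Sigma$ known and invertible. Apply the procedure with $\sigma=1$ to $\Sigma^{-1/2}Y$, the dictionary $\Sigma^{-1/2}f_j$ and the seminorms $\|\Sigma^{1/2}\cdot\|_{(k)}$, and multiply the result by $\Sigma^{1/2}$. Theorems 3.1 and 4.1 then hold with $\max_{v\in B_k}\langle v,\Sigma v\rangle$ in place of $\sigma^2/n_k$. For independent errors, each subpopulation pays only for its own largest variance.

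**REMARK 3.** In general $\tilde f$ lies outside the span of the dictionary. The example in Section 1 shows that this is necessary as soon as there are two subpopulations.

## 4. Aggregation under arbitrary seminorms

The same aggregate is almost as close to each sparse combination as $f$ itself is, in every seminorm of the family.

**THEOREM 4.1.** *Assume* (A1) *and* (A2), *and let $\tilde f$ and $\zeta$ be as in Theorem* 3.1. *Simultaneously for all $k\in\mathcal K$, $\lambda\in\mathbb R^M$ and $a\in(0,1]$,*

$$\|\tilde f-\mathsf f_\lambda\|_{(k)}\le(1+a)\|f-\mathsf f_\lambda\|_{(k)}+\frac\sigma{\sqrt{\alpha n_k}}\Big\{\Big(26+4\log\frac1a\Big)\sqrt{\ell_k(\lambda)}+8\zeta\Big\}.\tag{4.1}$$

*Consequently, $\|\tilde f-f\|_{(k)}$ is bounded by the same expression with $2+a$ in place of $1+a$.*

Appendix A.4 contains the proof. The estimator does not depend on $a$.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The empirical $L_q$, Orlicz and Lorentz norms are examples. Let $S_m(g)$ be the sum of the $m$ largest values of $|g(X_i)|$. For $m=b2^j\le n$ with $b$ odd, give the norm $S_m$ the weight $1/\{4b^2\log_2(2n)\}$. These weights sum to less than $1/3$, which leaves room for $\|\cdot\|_n$ and other losses. Put $\mathbf u=(i^{-1/2})_{i\le n}$.

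**COROLLARY 4.2.** *Let $\alpha=1/2$, and suppose that the family contains $S_1,\dots,S_n$ with these weights. Simultaneously for all symmetric norms $\|\cdot\|$, all $\lambda$ and all $a\in(0,1]$,*

$$\|\tilde f-f\|\le(2+a)\|\mathsf f_\lambda-f\|+C_a\,\sigma\|\mathbf u\|\Big\{\sqrt{p(\lambda)+\log\log(3n)}+\zeta\Big\},$$

*where $C_a$ depends only on $a$.*

This is proved in Appendix A.5.

**REMARK 4.** Let $\|g\|_{n,q}=(n^{-1}\sum_i|g(X_i)|^q)^{1/q}$. Then $\|\mathbf u\|_{n,q}\le C_qn^{-1/2}$ for $1\le q<2$, and $\|\mathbf u\|_{n,q}\le C_qn^{-1/q}$ for $2<q\le\infty$. For $q<2$, the (MS), (S) and (L) remainders are thus the square roots of those in (1.3), apart from the $\log\log n$ term. The case $q=2$ is covered by Theorem 3.1. For $q>2$ we do not claim that the dependence on $M(\lambda)$ is optimal.

## 5. Lower bounds

The first remainder term in (1.4) is already needed for a single loss [5, 19]. We now show that the second is needed as well, even for disjoint subpopulations together with the whole design. In this section the design points are distinct.

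Let $G_0=\{1,\dots,n\}$, and let $G_1,\dots,G_K$ be disjoint subsets of $G_0$, each with at least $M-1$ elements. Consider the requirement

$$\mathbb E_f\|T-f\|_{G_k}^2\le\inf_{\lambda\in H^M}\|\mathsf f_\lambda-f\|_{G_k}^2+\frac{\sigma^2\Delta_k}{|G_k|}\qquad\text{for all }f\text{ and }k=0,\dots,K.\tag{5.1}$$

**THEOREM 5.1.** *For any $\Delta_0,\dots,\Delta_K\ge0$ there is a dictionary with the following property. If an estimator $T$ satisfies* (5.1) *for one of the four sets $H^M$, then for every $\eta>0$,*

$$(M-1)\sum_{k=1}^Ke^{-(1+\eta)\Delta_k/2}\le C_\eta\Delta_0,\tag{5.2}$$

*where $C_\eta$ depends only on $\eta$.*

Inequality (5.2) says that attainable remainders have the form

$$\Delta_k=\frac2{1+\eta}\log\frac{M-1}{C_\eta\Delta_0\pi_k},\qquad k=1,\dots,K,$$

for some weights with $\sum_k\pi_k\le1$. Thus the summability condition in (A2) reflects a real constraint. For (MS) aggregation the upper and lower bounds agree to first order.

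**COROLLARY 5.2.** *Let $\Delta^*$ be the infimum of the numbers $\Delta$ such that, for every dictionary, some estimator satisfies* (5.1) *for* (MS) *aggregation with $\Delta_0=\dots=\Delta_K=\Delta$. Then, uniformly over the choice of $G_1,\dots,G_K$,*

$$\Delta^*=(2+o(1))\log(KM)\qquad\text{as }KM\to\infty.$$

Finally, the leading constant two in Section 4 cannot be lowered while keeping a remainder of order $n^{-1/2}$ in $L_1$. The next statement is a regression analogue of the density estimation bound in [8].

**PROPOSITION 5.3.** *For each $c\in[0,2)$ there are $c'>0$ and $n_0$ such that, for $n\ge n_0$ and suitable constant functions $f_1,f_2$,*

$$\inf_T\sup_f\Big\{\mathbb E_f\|T-f\|_{n,1}-c\min_{j=1,2}\|f_j-f\|_{n,1}\Big\}\ge c'\sigma n^{-1/4}.$$

These three results are proved in Appendices A.6 and A.7.

## APPENDIX A: PROOFS

### A.1. The basic inequality

The functions $F_\theta$ are convex and continuously differentiable, and their gradients are bounded on bounded sets, uniformly in $\theta$. The criterion in (2.4) is therefore finite and strongly convex, and it can be differentiated term by term. Its unique minimizer satisfies

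$$\sum_\theta\bar w_{\theta,t-1}\gamma_{\theta,t}=\delta(Y'-h_t).\tag{A.1}$$

Convexity gives $\langle\gamma_{\theta,t}-\nabla F_\theta(Y'),h_t-Y'\rangle\ge0$. Averaging over $\theta$ and using (A.1), we find $\delta|h_t-Y'|^2\le\Gamma_0|h_t-Y'|$. Hence

$$|h_t-Y'|\le\Gamma_0/\delta,\qquad|\gamma_{\theta,t}|\le\Gamma.\tag{A.2}$$

In particular, the weights (2.5) remain summable. Since $\hat g_{k,J}$ is linear in $Y'$, the quantity $\Gamma_0$ grows at most linearly in $|Y'|$. Thus the expectation in (2.6) exists for every $Y$.

Write $W'=Y'-f$ and $U=\delta|W'|^2/2$. Then $4nU$ has the $\chi_n^2$ distribution, so

$$\mathbb EU=\tfrac14,\qquad \mathbb Ee^U=\{1-1/(2n)\}^{-n/2}\le\sqrt2.$$

Define

$$R_\theta=\frac1N\sum_{t=1}^N\langle\gamma_{\theta,t},h_t-f\rangle,\qquad Q_\theta=\frac{s^2}N\sum_{t=1}^N|\gamma_{\theta,t}|^2.$$

**LEMMA A.1.** *For every $\theta$,*

$$\mathbb E(R_\theta-Q_\theta/2\mid Y')\le\log(1/q_\theta)+U.\tag{A.3}$$

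*Furthermore,*

$$\mathbb E\sum_\theta q_\theta e^{(R_\theta-Q_\theta)/2}\le2^{1/4}.\tag{A.4}$$

PROOF. Let $\mathcal F_t$ be generated by $Y',Z_1,\dots,Z_t$. Both $h_t$ and $\gamma_{\theta,t}$ are $\mathcal F_{t-1}$-measurable. The Gaussian moment generating function gives

$$\mathbb E(w_{\theta,t}\mid\mathcal F_{t-1})=w_{\theta,t-1}\exp\{\langle\gamma_{\theta,t},h_t-f\rangle/N\}.$$

Apply Hoeffding's lemma to the distribution $\bar w_{\cdot,t-1}$ on the indices $\theta$. By (A.1), (A.2) and $\Gamma^2\le\delta N$,

$$\begin{aligned}\log\sum_\theta\bar w_{\theta,t-1}e^{\langle\gamma_{\theta,t},h_t-f\rangle/N}&\le\frac\delta N\langle Y'-h_t,h_t-f\rangle+\frac{\Gamma^2|h_t-f|^2}{2N^2}\\&\le\frac\delta{2N}\big\{|Y'-f|^2-|Y'-h_t|^2\big\}\le\frac UN.\end{aligned}$$

Iterating over $t$ yields

$$\mathbb E\Big(\sum_\theta w_{\theta,N}\Bigm|Y'\Big)\le e^U.\tag{A.5}$$

Let $\Xi_\theta=N^{-1}\sum_t\langle\gamma_{\theta,t},Z_t-f\rangle$, so that

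$$w_{\theta,N}=q_\theta\exp(R_\theta-\Xi_\theta-Q_\theta/2).$$

Given $Y'$, the variables $R_\theta$ and $Q_\theta$ are bounded and $\Xi_\theta$ is centered. Jensen's inequality and (A.5) give $\mathbb E(\log w_{\theta,N}\mid Y')\le U$, which is (A.3).

Successive conditioning also gives $\mathbb E\exp(\Xi_\theta-Q_\theta/2)=1$. Since

$$q_\theta e^{(R_\theta-Q_\theta)/2}=w_{\theta,N}^{1/2}\big(q_\theta e^{\Xi_\theta-Q_\theta/2}\big)^{1/2},$$

the Cauchy–Schwarz inequality and (A.5) bound the left side of (A.4) by $(\mathbb Ee^U)^{1/2}\le2^{1/4}$. □

### A.2. Proof of Theorem 3.1

Fix a Hilbertian $k$ and a set $J$, and drop these indices when no confusion can arise. By Pythagoras' theorem,

$$\|\hat g-f\|^2=\min_{g\in V}\|g-f\|^2+\|\Pi W'\|^2.\tag{A.6}$$

Let $P$ be the Euclidean projector onto $A^{1/2}V$. Then $\|\Pi W'\|=|PA^{1/2}W'|$. The covariance matrix $\tau^2PAP$ has rank at most $d_J$ and operator norm at most $\tau^2\kappa^2$. Hence $\|\Pi W'\|^2/(\tau^2\kappa^2)$ is stochastically dominated by $\chi^2_{d_J}$.

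For the test (2.2) we have $\gamma_{\theta,t}=\beta A(h_t-\hat g)/(s^2\kappa^2)$. Using $A^2\preceq\kappa^2A$, we obtain

$$\langle\gamma_{\theta,t},h_t-f\rangle=\frac{\beta}{2s^2\kappa^2}\big\{\|h_t-f\|^2-\|\hat g-f\|^2+\|h_t-\hat g\|^2\big\},$$

$$s^2|\gamma_{\theta,t}|^2\le\frac{\beta^2}{s^2\kappa^2}\|h_t-\hat g\|^2.$$

Averaging over $t$ and using convexity gives

$$\|\bar h-f\|^2-\|\hat g-f\|^2\le\frac{2s^2\kappa^2}\beta\Big(R_\theta-\frac{Q_\theta}{2\beta}\Big).\tag{A.7}$$

Take $\beta=1$. By (A.3), (A.6) and (A.7),

$$\mathbb E\|\bar h-f\|^2\le\min_{g\in V}\|g-f\|^2+\tau^2\kappa^2d_J+2s^2\kappa^2\Big(\log\frac3{\pi_k\nu_J}+\frac14\Big).$$

Since $3e^{1/4}<4$, Jensen's inequality proves (3.1).

For the second assertion, define $\zeta_0\ge0$ by

$$\begin{aligned}e^{\zeta_0}=1&+\sum_\theta q_\theta e^{(R_\theta-Q_\theta)/2}+\sum_{k\text{ Hilbertian}}\sum_J\frac{\pi_k\nu_J}{2^{d_J/2}}\exp\Big\{\frac{\|\Pi_{k,J}W'\|_{(k)}^2}{4\tau^2\kappa_k^2}\Big\}\\&+\sum_{k,J}\frac{\pi_k\nu_J}{5^{d_J}}\sum_{v\in\mathcal N_{k,J}}\exp\Big\{\frac{\langle v,W'\rangle^2}{4\tau^2\kappa_k^2}\Big\}.\end{aligned}$$

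Use (A.4), the identity $\mathbb Ee^{\chi_m^2/4}=2^{m/2}$ and the bound $|\mathcal N_{k,J}|\le5^{d_J}$. They give $\mathbb Ee^{\zeta_0}\le2+2^{1/4}+\sqrt2<5$. Set $\zeta=\mathbb E(\zeta_0\mid Y)$, so that $\mathbb Ee^\zeta\le5$.

Each summand above is at most $e^{\zeta_0}$. Therefore, for all indices at once,

$$R_\theta-Q_\theta\le2\log(1/q_\theta)+2\zeta_0,\tag{A.8}$$

$$\|\Pi_{k,J}W'\|_{(k)}^2\le4\tau^2\kappa_k^2(\ell_{k,J}+\zeta_0),\qquad \max_{v\in\mathcal N_{k,J}}\langle v,W'\rangle^2\le8\tau^2\kappa_k^2(\ell_{k,J}+\zeta_0).\tag{A.9}$$

Now take $\beta=1/2$ in (A.7). Together with (A.6), (A.8), (A.9) and $s\le\tau$, this yields

$$\|\bar h-f\|_{(k)}^2\le\min_{g\in V_J}\|g-f\|_{(k)}^2+12\tau^2\kappa_k^2(\ell_{k,J}+\zeta_0).$$

Integrate over the $\xi_t$ with $Y$ fixed. By convexity, $\bar h$ and $\zeta_0$ may be replaced by $\tilde f$ and $\zeta$. Then (2.1) gives (3.2). □

### A.3. Proofs of Corollaries 3.2 and 3.3

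Take expectations in (3.2), noting that $\mathbb E\zeta\le\log5$. The map $m\mapsto m\log(eM/m)$ is increasing on $[1,M]$ and is at least one there. Hence, if $M(\lambda)\le m$ with $1\le m\le M$,

$$\mathbb E_f\|\tilde f-f\|_{(k)}^2\le\|\mathsf f_\lambda-f\|_{(k)}^2+\frac{C\sigma^2}{n_k}\Big\{m\log\frac{eM}m+\log\frac1{\pi_k}\Big\}.\tag{A.10}$$

The choices $m=1,D,M$ give the (MS), (S) and (L) bounds. The last choice also gives the first term of the (C) rate.

For the second term we use Maurey's argument, as in [5, 17]. Let $\lambda$ lie in the simplex. Draw $m$ independent functions, each equal to $f_j$ with probability $\lambda_j$ and to $0$ with the remaining probability. Their average $\mathsf f_{\lambda'}$ has mean $\mathsf f_\lambda$ and satisfies $M(\lambda')\le m$. Moreover,

$$\mathbb E\|\mathsf f_{\lambda'}-f\|_{(k)}^2\le\|\mathsf f_\lambda-f\|_{(k)}^2+L^2/m.$$

Some realization of $\lambda'$ satisfies the same bound. Applying (A.10) to it proves Corollary 3.2.

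For Corollary 3.3, put $G_u=\{i:\omega_i>u\}$. Then

$$\|g\|_\omega^2=\int_0^{\max_i\omega_i}|G_u|\,\|g\|_{G_u}^2\,du.$$

Multiply (3.2) for $G_u$ by $|G_u|$ and integrate in $u$. □

### A.4. Proof of Theorem 4.1

Fix $k$, $J$ and $g\in V_J$, and again drop the indices $k,J$. Put $b=\|g-f\|$ and $\rho=1+\zeta_0/\ell$. Recall that $\varepsilon=\tau\kappa\sqrt\ell$ and $\ell\ge\max(d_J,\log12)$.

By Lemma B.1(i), the definition of $\check g$ and (A.9),

$$\|\check g-g\|\le2\max_{v\in\mathcal N}|\langle v,\check g-g\rangle|\le4\max_{v\in\mathcal N}|\langle v,Y'-g\rangle|\le4b+12\varepsilon\rho.$$

Choose $j$ so that $g'=\check g+u_j$ satisfies $\|g'-g\|\le\varepsilon$. Then $\|u_j\|\le4b+13\varepsilon\rho$. Let $\theta$ be the corresponding test (2.3). This index is random, which is allowed because (A.8) holds for all indices at once. Lemma B.1(ii) gives

$$\log(1/q_\theta)\le2\ell+2\ell\log(27\rho+8b/\varepsilon).\tag{A.11}$$

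We have $\gamma_{\theta,t}=(\ell/\varepsilon)v_t$, where $v_t=\nabla\Phi(h_t-g')\in B$. By Lemma B.1(iii) and $\tau\kappa\le\varepsilon$,

$$\langle v_t,h_t-f\rangle=\langle v_t,h_t-g'\rangle-\langle v_t,f-g'\rangle\ge\|h_t-g'\|-\varepsilon/2-\|f-g'\|.$$

Consequently,

$$R_\theta\ge\frac\ell\varepsilon\Big\{\|\bar h-g'\|-\|f-g'\|-\frac\varepsilon2\Big\},\qquad Q_\theta\le\frac{s^2\ell^2\kappa^2}{\varepsilon^2}\le\ell.$$

Insert these bounds and (A.11) into (A.8). Replacing $g'$ by $g$ in both seminorms costs at most $2\varepsilon$, and we arrive at

$$\|\bar h-g\|\le b+8\varepsilon\rho+4\varepsilon\log(27\rho+8b/\varepsilon).$$

For $y>0$ we have $\log y\le ay/32+\log(32/a)$. Thus, for every $a\in(0,1]$,

$$\begin{aligned}\|\bar h-g\|&\le(1+a)b+12\varepsilon\rho+4\varepsilon\log(32/a)\\&\le(1+a)b+\tau\kappa\big[\{26+4\log(1/a)\}\sqrt\ell+8\zeta_0\big].\end{aligned}$$

The last line uses $12+4\log32<26$ and $12/\sqrt{\log12}<8$. Integrating over the $\xi_t$ with $Y$ fixed and applying (2.1) proves (4.1). The final assertion follows from the triangle inequality. □

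### A.5. Proof of Corollary 4.2

Put $a'=a/3$ and fix $m\le n$. Let $i$ be the integer with $2^{-i}\le a'<2^{1-i}$. Keep the leading $i+1$ binary digits of $m$ and replace any others by zero. The resulting integer $m'$ satisfies $m'\le m\le(1+a')m'$, and its odd part is at most $4/a'$. Hence the weight of $S_{m'}$ is at least $a'^2/\{64\log_2(2n)\}$.

The norm $S_{m'}$ has $\kappa=\sqrt{m'}$, and $S_{m'}\le S_m\le(m/m')S_{m'}$. Apply (4.1) to $S_{m'}$ with parameter $a'$. Since $(1+a')^2\le1+a$, we obtain

$$S_m(\tilde f-\mathsf f_\lambda)\le(1+a)S_m(f-\mathsf f_\lambda)+\Theta\sqrt m,\qquad m=1,\dots,n,$$

where $\Theta=C_a\sigma\{\sqrt{p(\lambda)+\log\log(3n)}+\zeta\}$.

Let $g^*$ be the nonincreasing rearrangement of the absolute values of the coordinates of $f-\mathsf f_\lambda$. As $\sqrt m\le S_m(\mathbf u)$, the right side above is at most $S_m((1+a)g^*+\Theta\mathbf u)$.

Fan's dominance principle [2, Chapter IV] states that if $S_m(y)\le S_m(z)$ for all $m$, then $\|y\|\le\|z\|$ for every symmetric norm. It follows that

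$$\|\tilde f-\mathsf f_\lambda\|\le(1+a)\|f-\mathsf f_\lambda\|+\Theta\|\mathbf u\|.$$

The triangle inequality completes the proof. □

### A.6. Proofs of Theorem 5.1 and Corollary 5.2

By scaling, take $\sigma=1$. Divide each $G_k$, $k\ge1$, into $M-1$ nonempty cells. Let $\phi_{k,j}$ be their indicators, normalized to have Euclidean norm one. Put

$$\mu_k=\sqrt{\Delta_k}+2,\qquad f_j=\sum_{k=1}^K\mu_k\phi_{k,j}\quad(j<M),\qquad f_M=0.$$

Let $T$ satisfy (5.1), and write $T_{k,j}=\langle T,\phi_{k,j}\rangle$. Each of the four sets $H^M$ contains the coordinate vectors. Applying (5.1) to $f=0$ on $G_0$ and using Bessel's inequality, we get

$$\sum_{k,j}\mathbb P_0(T_{k,j}\ge1)\le\mathbb E_0|T|^2\le\Delta_0.\tag{A.12}$$

Next take $f=\mu_k\phi_{k,j}$. This function coincides with $f_j$ on $G_k$, so (5.1) gives $\mathbb E_f(T_{k,j}-\mu_k)^2\le\Delta_k$. By Markov's inequality,

$$\mathbb P_f(T_{k,j}\ge1)\ge1-\frac{\Delta_k}{(1+\sqrt{\Delta_k})^2}\ge\frac1{1+\sqrt{\Delta_k}}.$$

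We now change measure, in the spirit of the constrained risk inequality of [4] and the trade-off between global and local risks in [6]. Let $\beta=1+\eta/2$. The likelihood ratio $d\mathbb P_f/d\mathbb P_0$ has $\beta$th moment $\exp\{\beta(\beta-1)\mu_k^2/2\}$ under $\mathbb P_0$. Hölder's inequality gives

$$\mathbb P_0(T_{k,j}\ge1)\ge(1+\sqrt{\Delta_k})^{-\beta/(\beta-1)}e^{-\beta(\sqrt{\Delta_k}+2)^2/2}\ge C_\eta^{-1}e^{-(1+\eta)\Delta_k/2}.$$

The last inequality holds uniformly in $\Delta_k\ge0$ because $\beta<1+\eta$. Summing over $k,j$ and using (A.12) proves (5.2).

If all $\Delta_k$ equal $\Delta$, then (5.2) implies $KM/2\le C_\eta\Delta e^{(1+\eta)\Delta/2}$. As $\eta$ is arbitrary, $\Delta^*\ge(2-o(1))\log(KM)$.

Conversely, use (3.1) with $\pi_k=1/(K+1)$ and $|J|=1$. This gives

$$\Delta^*\le\frac1\alpha+\frac2{1-\alpha}\log\{12e^2M(K+1)\}.$$

The choice $\alpha=\min\{1/2,(\log KM)^{-1/2}\}$ proves Corollary 5.2. □

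### A.7. Proof of Proposition 5.3

Take $\sigma=1$. Choose $\rho\in(0,1/4)$ with $(1-3\rho)(2-4\rho)>c+\rho^2$. Put $\mu=\rho^{3/2}n^{-1/4}$, $f_1\equiv0$ and $f_2\equiv\mu$.

Draw $f$ with independent coordinates, each equal to $\mu/\rho$ with probability $\rho$ and to $0$ otherwise. Let $\mathbb Q$ be the resulting law of $Y$, and let $f'$ be an independent copy of $f$. The summands of $\langle f-f_2,f'-f_2\rangle$ are independent, centered and bounded in absolute value by $\mu^2/\rho^2$. Hoeffding's lemma gives

$$1+\chi^2(\mathbb Q,\mathbb P_{f_2})=\mathbb Ee^{\langle f-f_2,f'-f_2\rangle}\le e^{n\mu^4/(2\rho^4)}=e^{\rho^2/2}.$$

Hence the total variation distance between $\mathbb Q$ and $\mathbb P_{f_2}$ is at most $\rho$.

Suppose that, for some $T$, the supremum in the proposition is at most $\rho^2\mu$. The event $\|T-f_2\|_{n,1}>\rho\mu$ then has probability at most $\rho$ under $\mathbb P_{f_2}$, and so at most $2\rho$ under $\mathbb Q$.

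By the law of large numbers, $\|f-f_2\|_{n,1}/\mu$ tends to $2(1-\rho)$ in probability. For $n\ge n_0(\rho)$ it exceeds $2-3\rho$ with probability at least $1-\rho$. The Bayes risk of $T$ is therefore at least $(1-3\rho)(2-4\rho)\mu$.

On the other hand, our supposition bounds this risk by $c\,\mathbb E\|f\|_{n,1}+\rho^2\mu=(c+\rho^2)\mu$. This contradicts the choice of $\rho$, and the claim follows with $c'=\rho^{7/2}$. □

## APPENDIX B: A TECHNICAL LEMMA

The following facts are standard.

**LEMMA B.1.** *Let $\|\cdot\|$ be a nonzero seminorm on $\mathbb R^n$, with dual ball $B$ and $\kappa=\max_{v\in B}|v|$. Let $V$ be a subspace of dimension $m$, and let $\varepsilon,\tau>0$.*

(i) *There is a nonempty set $\mathcal N\subset B$ with $|\mathcal N|\le5^m$ such that $\|g\|\le2\max_{v\in\mathcal N}|\langle v,g\rangle|$ for all $g\in V$.*

(ii) *There is a finite or infinite sequence $u_1,u_2,\dots$ in $V$ such that every $g\in V$ is within distance $\varepsilon$ of some $u_j$, and $j\le(1+2\|u_j\|/\varepsilon)^m$ for all $j$.*

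(iii) *The function*

$$\Phi(y)=\max_{v\in B}\Big\{\langle v,y\rangle-\frac{\tau|v|^2}{2\kappa}\Big\}$$

*is convex and continuously differentiable. It satisfies $\nabla\Phi(y)\in B$ and $\langle\nabla\Phi(y),y\rangle\ge\|y\|-\tau\kappa/2$.*

PROOF. If the seminorm vanishes on $V$, take $\mathcal N=\{0\}$ and $u_1=0$ in (i) and (ii). Otherwise pass to the quotient of $V$ by the null space of the seminorm. By comparison of volumes, a ball of radius $R$ contains at most $(1+2R/\varepsilon)^m$ points with mutual distances greater than $\varepsilon$.

For (i), take a maximal $1/2$-separated subset of the unit sphere. For each of its points $g'$, choose $v\in B$ with $\langle v,g'\rangle=1$. If $\|g\|=1$ and $\|g-g'\|\le1/2$, then $\langle v,g\rangle\ge1/2$.

For (ii), take a maximal $\varepsilon$-separated subset of $V$ and list it in order of nondecreasing seminorm. Its first $j$ points lie in the ball of radius $\|u_j\|$.

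For (iii), the maximum is attained only at the Euclidean projection of $\kappa y/\tau$ onto $B$. This point depends continuously on $y$ and equals $\nabla\Phi(y)$. Finally, $\|y\|=\max_{v\in B}\langle v,y\rangle$, so

$$\langle\nabla\Phi(y),y\rangle\ge\Phi(y)\ge\|y\|-\tau\kappa/2.\qquad\square$$
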